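# Compensating a scalar PDE actuator using finite data: the sharp number of measurements and bounds on the controller order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output feedback stabilization of an unstable ODE plant driven through a stable PDE actuator with scalar input and output. Natarajan showed that solvability is decided by the values of the actuator transfer function $\mathbf G$ at the unstable eigenvalues of the plant, but the controller constructed there contains a full copy of the PDE. We ask how far this copy can be reduced. Fix $\alpha>0$ and a stabilizable and detectable plant. Consider the regular actuators with growth bound at most $-\alpha$ for which $|\mathbf G|\le1$ on $\operatorname{Re}s>-\alpha$ and $|\mathbf G|\ge\varepsilon$ at the unstable eigenvalues. We prove that, as $\varepsilon\to0$, a deterministic and possibly adaptive procedure needs in the worst case $\kappa\log(1/\varepsilon)+O(1)$ exact linear measurements of $\mathbf G$ to produce a stabilizing linear time-invariant controller, and that this many suffice. The constant $\kappa$ is the value of an explicit linear program. It vanishes exactly when the plant has no eigenvalue with positive real part. We also prove that, even when $\mathbf G$ is known, the worst-case controller order lies between $(\frac12-o(1))\kappa\log(1/\varepsilon)$ and $\kappa\log(1/\varepsilon)+O(1)$. Both lower bounds hold within a family of damped transport equations.

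## 1 Introduction

Suppose that the input of an unstable ODE plant is supplied by a stable PDE actuator, and that the state of the actuator is not available for feedback. A stabilizing controller must then rely on some model of the actuator. In this paper we determine how much information this model must contain, and we bound the number of states needed to implement the controller.

Such cascades were stabilized by backstepping for particular PDEs, see for instance [7], [8]. Natarajan [9] used a Sylvester equation to treat every exponentially stable regular actuator. For a scalar actuator with transfer function $\mathbf G$ and a stabilizable and detectable plant, the solvability condition in [9] is that $\mathbf G(\lambda)\ne0$ at each plant eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. The state feedback law in [9, Theorem 3.4] is likewise computed from the resolvent at these few points. The output feedback controller in [9, Theorem 3.7], however, simulates the whole PDE. It is natural to ask whether a number of actuator parameters, or of controller states, fixed by the plant would do.

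This is so in the setting of the low-gain regulators [5], [11], where the eigenvalues lie on the imaginary axis. For general unstable systems, finite-dimensional controllers have long been obtained by approximation [1], and recently for parabolic systems with unbounded input and output operators [10]. These works show that a sufficiently large order is enough. The theory of widths [2], [16] counts the measurements needed to approximate a function or a system in a given norm, rather than to stabilize it. Zhang, Nakahira and Qu [17] stabilize a discrete-time system after identifying only its unstable part, under a small gain hypothesis on the stable part. They leave for future work the case in which some of the stable part must be learned too. We settle the corresponding question for cascades with noise-free data.

To explain the idea, take the plant $\dot w=\lambda w+v$ with $\lambda>0$. Suppose that $|\mathbf G|\le1$ on $\operatorname{Re}s>-\alpha$ and that $|\mathbf G(\lambda)|\ge\varepsilon$. The first $N$ Taylor coefficients of $\mathbf G$ at $0$ determine $\mathbf G(s)$ up to an error of order $|s/(s+2\alpha)|^N$. This error is not uniformly small on the imaginary axis. But its geometric mean with respect to the Poisson kernel at $\lambda$ is $(1+2\alpha/\lambda)^{-N}$, and it is this mean that has to be small compared with $\varepsilon$. So about $\log(1/\varepsilon)/\log(1+2\alpha/\lambda)$ measurements suffice. The main task is to show that no other measurements do better.

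For a general stabilizable and detectable plant with a scalar actuator, we define a constant $\kappa$ in (3.3). Let $N(\varepsilon)$ be the worst-case number of exact linear measurements needed by a deterministic design of a linear time-invariant controller. Let $r(\varepsilon)$ be the worst-case controller order when the actuator is known. For a fixed plant and fixed $\alpha$, we prove that as $\varepsilon\to0$,
$$N(\varepsilon)=\kappa\log\frac1\varepsilon+O(1),\qquad \Big(\frac12-o(1)\Big)\kappa\log\frac1\varepsilon\le r(\varepsilon)\le\kappa\log\frac1\varepsilon+O(1).$$
Section 3 contains the first formula and the upper bound on $r$. Section 4 contains the lower bound on $r$. In Section 5 we compute $\kappa$ for two plants and show that the upper bound on $r$ cannot be improved by a universal factor. We do not determine the exact leading constant of $r(\varepsilon)$.

Several ingredients of the proofs are classical. The use of the Borsuk–Ulam theorem with Blaschke products is due to Fisher and Micchelli [2]. The Poisson integral of the sensitivity function is from [3], and the link between real uncertainty and slit domains is from [6]. Our controller has the structure of a modified Smith predictor [13]. The use of branch points in Section 4 was suggested by their role in rational approximation [12].

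*Notation*: We write $\mathbb C^+_\omega=\{s\mid\operatorname{Re}s>\omega\}$ and $\mathbb C^+=\mathbb C^+_0$, and $\|\cdot\|_\infty$ is the supremum norm on $\mathbb C^+$. Throughout, $\alpha>0$ is fixed, $\Omega=\mathbb C^+_{-\alpha}$ and $\tau=\log(1/\varepsilon)$. A function $f$ is *real* if $f(\bar s)=\overline{f(s)}$. The real bounded analytic functions on $\Omega$ form the space $\mathcal H$. For a polynomial $\chi$, the relation $f_1\equiv f_2\pmod\chi$ means that $f_1-f_2$ vanishes at each zero of $\chi$ with at least the same multiplicity. The letter $c$ denotes positive constants which depend only on the plant and $\alpha$, and which may change from line to line.

## 2 Regular linear systems and Blaschke products

We use regular linear systems (RLSs) and their feedback interconnections as in [9, Section 2], see also [14], [15]. A RLS is a *stabilizing controller* for another if their positive feedback interconnection is an exponentially stable RLS. We need three facts.

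**(R1)** The transfer function of an exponentially stable RLS is bounded and analytic on $\mathbb C^+_\omega$ for some $\omega<0$.

**(R2)** Let $\Sigma_1,\Sigma_2$ be exponentially stable scalar RLSs, one of them with zero feedthrough, whose transfer functions satisfy $\|\mathbf G_1\mathbf G_2\|_\infty<1$. Then their feedback interconnection is exponentially stable [15, Proposition 4.6].

**(R3)** If $f\in\mathcal H$ and $sf(s)$ is bounded on $\Omega$, then by the Paley–Wiener theorem $f(s)=\int_0^\infty e^{-(s+\alpha)x}b(x)\,dx$ for a real $b\in L^2(0,\infty)$. So $f$ is the transfer function of
$$z_t=z_x-\alpha z+b(x)u(t)\quad(x>0),\qquad v(t)=z(0,t).\tag{2.1}$$
This is a RLS on $L^2(0,\infty)$ with growth bound $-\alpha$ and zero feedthrough.

The map $\zeta(s)=s/(s+2\alpha)$ takes $\Omega$ onto the unit disc. The Green function of $\Omega$ is
$$g(s,a)=\log\left|\frac{s+\bar a+2\alpha}{s-a}\right|.$$
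A *Blaschke product* of degree $N\ge0$ is a unimodular constant times $\prod_{j=1}^N(s-a_j)/(s+\bar a_j+2\alpha)$, with $a_j\in\Omega$. Such a function $\Theta$ satisfies $\log(1/|\Theta|)=\sum_jg(\cdot,a_j)$.

For $\lambda\in\mathbb C^+$, let $P_\lambda$ be the probability measure on the imaginary axis with density $\operatorname{Re}\lambda/(\pi|i\omega-\lambda|^2)$. For functions on $\mathbb C^+$ that are continuous up to the axis, we have $\log|f(\lambda)|\le\int\log|f|\,dP_\lambda$ if $f$ is bounded and analytic, and $\int V\,dP_\lambda\le V(\lambda)$ if $V$ is nonnegative and harmonic [4].

**Definition 2.1.** A *measurement* is a linear map $\ell:\mathcal H\to\mathbb R$ such that $\ell(f_j)\to\ell(f)$ whenever the $f_j$ are uniformly bounded and converge pointwise to $f$.

The real and imaginary parts of $f^{(j)}(a)$, for $a\in\Omega$ and $j\ge0$, are measurements. The next lemma is the real form of an argument in [2].

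**Lemma 2.2.** *Given measurements $\ell_1,\dots,\ell_N$ and $f\in\mathcal H$, there is a real Blaschke product $\Theta$ of degree at most $N$ with $\ell_j(f\Theta)=0$ for all $j$.*

*Proof.* For a unit vector $x\in\mathbb R^{N+1}$, consider the bounded analytic functions of $\zeta$ in the disc whose first $N+1$ Taylor coefficients are given by $x$. By the Carathéodory–Fejér theorem, exactly one of them has least supremum norm. It equals $\|x\|_*\Theta_x$, where $\|x\|_*$ is this least norm and $\Theta_x$ is a Blaschke product of degree at most $N$.

Uniqueness shows that $\Theta_x$ is real and that $\Theta_{-x}=-\Theta_x$. Since $\|\cdot\|_*$ is a norm, it is continuous. Montel's theorem and uniqueness then show that $\Theta_x$ depends continuously on $x$ for pointwise convergence. The map $x\mapsto(\ell_j(f\Theta_x))_{j=1}^N$ is therefore odd and continuous, and it has a zero by the Borsuk–Ulam theorem. ∎

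## 3 ODE plant with partially known PDE actuator

Consider the cascade
$$\dot w=Ew+Fv,\qquad y=Gw+Hv,\tag{3.1}$$
$$\dot z=Az+Bu,\qquad v=C_\Lambda z.\tag{3.2}$$
Here $w(t)\in\mathbb R^n$, $y(t)\in\mathbb R^p$, the signals $u$ and $v$ are scalar, and $(A,B,C)$ is a regular triple. The transfer functions of the plant and the actuator are
$$\mathbf W(s)=G(sI-E)^{-1}F+H,\qquad\mathbf G(s)=C_\Lambda(sI-A)^{-1}B.$$
A controller is a RLS with input $y$ and output $u$. The following assumption is in force in the rest of the paper.

**Assumption 3.1.** The pair $(E,F)$ is stabilizable, the pair $(G,E)$ is detectable, and $E$ is not Hurwitz.

Let $\sigma_u$ and $\sigma_+$ be the sets of eigenvalues of $E$ in $\overline{\mathbb C^+}$ and in $\mathbb C^+$, and let $m_\lambda$ denote algebraic multiplicity. Since $v$ is scalar, Assumption 3.1 implies that $(sI-E)^{-1}F$ and $\mathbf W$ both have a pole of order exactly $m_\lambda$ at each $\lambda\in\sigma_u$. The choice $y=(w,v)$ is allowed, so our lower bounds apply even when the plant state and the actuator output are both measured.

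**Definition 3.2.** The class $\mathcal A_\varepsilon$ consists of the actuators (3.2) with growth bound at most $-\alpha$ such that $\mathbf G\in\mathcal H$, $|\mathbf G|\le1$ on $\Omega$, and $|\mathbf G(\lambda)|\ge\varepsilon$ for all $\lambda\in\sigma_u$.

The last inequality quantifies the solvability condition of [9]. After scaling its input, every exponentially stable scalar regular actuator satisfying that condition belongs to $\mathcal A_\varepsilon$ for some $\alpha$ and $\varepsilon$.

**Definition 3.3.** A *design with $N$ measurements* is a deterministic rule which selects measurements $\ell_1,\dots,\ell_N$ one after another, and then a controller. Each choice may depend on the plant, $\alpha$, $\varepsilon$ and the values $\ell_j(\mathbf G)$ obtained so far. The design *succeeds* if the resulting controller stabilizes (3.1)–(3.2) for every actuator in $\mathcal A_\varepsilon$. We denote by $N(\varepsilon)$ the least $N$ for which some design succeeds.

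Define
$$\kappa=\inf\Big\{\sum_jx_j\ \Big|\ \sum_jx_j\log\Big|1+\frac{2\alpha}{\lambda-i\omega_j}\Big|\ge m_\lambda\ \text{ for all }\lambda\in\sigma_+\Big\},\tag{3.3}$$
where the infimum is over finite families of weights $x_j\ge0$ and frequencies $\omega_j\in\mathbb R$. The logarithm in (3.3) is $g(\lambda,i\omega_j)$, which is positive and bounded in $\omega_j$. So $\kappa$ is finite, and $\kappa=0$ if and only if $\sigma_+$ is empty.

**Lemma 3.4.** *Let $\sigma_+\ne\emptyset$. The infimum in (3.3) is attained. Moreover, there are $\theta_\lambda\ge0$, $\lambda\in\sigma_+$, with $\sum\theta_\lambda m_\lambda=\kappa$ such that the measure $P=\sum\theta_\lambda P_\lambda$ satisfies*
$$\int g(\cdot,a)\,dP\le1\qquad\forall\,a\in\Omega.\tag{3.4}$$

*Proof.* The vectors $(g(\lambda,i\omega)/m_\lambda)_{\lambda\in\sigma_+}$, $\omega\in\mathbb R$, together with $0$, form a compact set. Its convex hull $\mathcal V$ is compact, and $1/\kappa=\max_{\xi\in\mathcal V}\min_\lambda\xi_\lambda$. This proves attainment. By the minimax theorem there is a probability vector $(t_\lambda)$ with $\sum t_\lambda\xi_\lambda\le1/\kappa$ on $\mathcal V$. Put $\theta_\lambda=\kappa t_\lambda/m_\lambda$. Then $\sum\theta_\lambda m_\lambda=\kappa$, and $\sum\theta_\lambda g(\lambda,i\omega)\le1$ for all $\omega$.

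On the imaginary axis, $|s-a|$ is unchanged when $a$ is replaced by $-|\operatorname{Re}a|+i\operatorname{Im}a$. Poisson's formula therefore gives
$$\int g(\cdot,a)\,dP_\lambda=\log\frac{|\lambda+\bar a+2\alpha|}{\big|\lambda+|\operatorname{Re}a|-i\operatorname{Im}a\big|}.\tag{3.5}$$
As a function of $a$, the right side is continuous on $\overline\Omega$ and harmonic off the imaginary axis. It vanishes on $\partial\Omega$ and at infinity, and it equals $g(\lambda,i\omega)$ at $a=i\omega$. Applying the maximum principle on each side of the axis gives (3.4). ∎

We first construct a controller from samples of $\mathbf G$ and its derivatives at the optimal frequencies in (3.3).

**Theorem 3.5.** *Let Assumption 3.1 hold. For all sufficiently small $\varepsilon$ there is a successful design with $N\le\kappa\log(1/\varepsilon)+c$ measurements. These measurements are fixed in advance, and the controller is strictly proper and has at most $N+3n$ states.*

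*Proof.* *Step 1: the model.* Let $(x_j,\omega_j)$ attain (3.3), the family being empty if $\sigma_+=\emptyset$. Let $M\ge1$ be a number to be fixed in Step 2. The constants $c$ in Steps 1 and 2 do not depend on $M$. Put $k_j=\lceil x_j(\tau+M)/2\rceil$ and, for $\eta\ge0$,
$$\Theta_\eta(s)=\prod_j\left[\frac{(s+\eta)^2+\omega_j^2}{(s+2\alpha)^2+\omega_j^2}\right]^{k_j},\qquad\Theta_E(s)=\prod_{\lambda\in\sigma_u}\frac{s-\lambda}{s+\bar\lambda+2\alpha}.$$
Then $\Theta=\Theta_E\Theta_0$ is a real Blaschke product of degree $N\le\kappa(\tau+M)+c$. We take $\varepsilon$ so small that $N\le1/\varepsilon$. Since $g(\lambda,-i\omega)=g(\bar\lambda,i\omega)$, the constraints in (3.3) for $\lambda$ and $\bar\lambda$ give
$$|\Theta_0(\lambda)|\le(\varepsilon e^{-M})^{m_\lambda}\qquad\forall\,\lambda\in\sigma_+.\tag{3.6}$$

Measure the Hermite interpolation data of $\mathbf G$ at the zeros of $\Theta$. By conjugate symmetry these are $N$ real numbers. Let $H^2$ be the Hardy space of the disc in the variable $\zeta$. The data determine the orthogonal projection $\widehat{\mathbf G}$ of $\mathbf G$ onto $H^2\ominus\Theta H^2$. This is a real proper rational function which can be written over the denominator of $\Theta$.

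We have $\mathbf G=\widehat{\mathbf G}+\Theta h$, where $\widehat{\mathbf G}$ and $h$ have $H^2$ norm at most one. Hence $|h|\le(1-|\zeta|^2)^{-1/2}$, which on the imaginary axis equals $|s+2\alpha|/(2\alpha)$.

Fix a strictly proper observer-based controller $\mathbf K_0$ of order $n$ which stabilizes (3.1) when $v=u$. The function $\mathbf T=\mathbf K_0\mathbf W/(1-\mathbf K_0\mathbf W)$ is stable and strictly proper. Therefore
$$|\mathbf T(\mathbf G-\widehat{\mathbf G})|\le c\,|\Theta_E\Theta_0|\quad\text{on the imaginary axis}.\tag{3.7}$$

*Step 2: a prefilter.* Let $\chi(s)=\prod_{\lambda\in\sigma_u}(s-\lambda)^{m_\lambda}$. Write $\chi=\chi_+\chi_0$, where the monic factors $\chi_+$ and $\chi_0$ carry the zeros in $\mathbb C^+$ and on the axis. We construct a real, stable, strictly proper rational function $\mathbf Y$ with
$$\mathbf Y\widehat{\mathbf G}\equiv1\pmod\chi,\qquad\|\mathbf Y\mathbf T(\mathbf G-\widehat{\mathbf G})\|_\infty\le\tfrac12.\tag{3.8}$$

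Choose $\eta>0$ so small that $|\Theta_\eta|\le2|\Theta_0|$ on $\sigma_+$. Put $\Phi=\Theta_\eta/\widehat{\mathbf G}$. This function is analytic near $\sigma_u$, because $\widehat{\mathbf G}=\mathbf G$ on $\sigma_u$.

Let $\lambda\in\sigma_+$ and $0\le l<m_\lambda$. The derivatives of $\widehat{\mathbf G}$ at $\lambda$ up to order $n$ are bounded by $c$, so $|(1/\widehat{\mathbf G})^{(l)}(\lambda)|\le c\varepsilon^{-1-l}$. The function $\Theta_\eta'/\Theta_\eta$ is a sum of at most $2N$ terms $\pm1/(s-a)$ with $\operatorname{Re}a<0$, so $|\Theta_\eta^{(l)}(\lambda)|\le cN^l|\Theta_\eta(\lambda)|$. The Leibniz rule, the bound $N\le1/\varepsilon$ and (3.6) now give
$$|\Phi^{(l)}(\lambda)|\le c\,\varepsilon^{-1-l}|\Theta_0(\lambda)|\le ce^{-M}.\tag{3.9}$$

By Hermite interpolation there are unique strictly proper functions $\mathbf X_+$ and $\mathbf X_1$, with denominators $(s+1)^{\deg\chi_+}$ and $(s+1)^{\deg\chi}$, such that $\mathbf X_+\equiv\Phi\pmod{\chi_+}$ and $\mathbf X_1\equiv\Phi\pmod\chi$. They are real, and (3.9) gives $\|\mathbf X_+\|_\infty\le ce^{-M}$. For $\eta'>0$ put
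$$\mathbf X=\mathbf X_++(\mathbf X_1-\mathbf X_+)\left(1-\frac{\chi_0(s)}{\chi_0(s+\eta')}\right).$$
Then $\mathbf X\equiv\Phi\pmod\chi$. The last factor is bounded by $2$ on $\overline{\mathbb C^+}$. As $\eta'\to0$, it tends to zero uniformly outside any neighbourhood of the zeros of $\chi_0$, and $\Theta_E$ vanishes at those zeros. So we can fix $\eta'$ such that $\|\Theta_E\mathbf X\|_\infty\le ce^{-M}$.

Let $\mathbf Y=\mathbf X/\Theta_\eta$. The first relation in (3.8) holds. Since $|\Theta_0|\le|\Theta_\eta|$ on the axis, (3.7) bounds the norm in (3.8) by $ce^{-M}$. We fix $M$ so that this is at most $1/2$. The function $\mathbf Y$ depends on the actuator only through the measurements.

*Step 3: the controller.* By (3.8), the function $\mathbf D=\mathbf W(1-\mathbf Y\widehat{\mathbf G})$ is stable and proper. Define the controller by
$$\tilde u=\mathbf K_0(y+\mathbf D\tilde u),\qquad u=\mathbf Y\tilde u.\tag{3.10}$$
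The denominator of $\Theta_\eta$ cancels in the product $\mathbf Y\widehat{\mathbf G}$. So $\mathbf Y$ and the entries of $\mathbf D$ have the common Hurwitz denominator
$$\frac{\det(sI-E)}{\chi(s)}\,(s+1)^{\deg\chi}\,\chi_0(s+\eta')\prod_{\lambda\in\sigma_u}(s+\bar\lambda+2\alpha)\prod_j\big[(s+\eta)^2+\omega_j^2\big]^{k_j},$$
whose degree is at most $N+2n$. As $\mathbf Y$ and $\mathbf D$ have the same scalar input, they have a joint stable realization of that order. Thus (3.10) has at most $N+3n$ states.

Replace the actuator for the moment by a stable realization of $\widehat{\mathbf G}$, and add a signal $e$ to its output. Then $y+\mathbf D\tilde u=\mathbf W(\tilde u+e)$. In this realization of $\mathbf W$, the eigenvalues in $\overline{\mathbb C^+}$ are those of $E$, and each is a pole of $\mathbf W$ with its full multiplicity. The realization is therefore stabilizable and detectable, and $\mathbf K_0$ stabilizes it. We obtain an exponentially stable system $\Sigma_1$ from $e$ to $u$, with transfer function $\mathbf Y\mathbf T$.

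Let $\Sigma_2$ be the true actuator in parallel with a second copy of the model, whose output is subtracted. Its transfer function is $\mathbf G-\widehat{\mathbf G}$. By (3.8) and (R2), the interconnection of $\Sigma_1$ and $\Sigma_2$ is exponentially stable. When both copies of the model start from zero their outputs cancel, and the other states obey (3.1), (3.2) and (3.10). Hence (3.10) stabilizes the cascade. ∎

**Remark 3.6.** If $\sigma_+=\emptyset$, the design uses only the values of $\mathbf G$ on $\sigma_u$, as in low-gain regulation. In all cases, the controller retains the robustness property of [9, Theorem 3.7]. Indeed, replacing $A$ by $(1+\delta)A$ changes $\mathbf G(s)$ to $\mathbf G(s/(1+\delta))/(1+\delta)$. As $\delta\to0$, this converges to $\mathbf G$ boundedly and locally uniformly on $\overline{\mathbb C^+}$. Since $\mathbf Y\mathbf T$ is strictly proper, the norm in (3.8) stays below one for small $\delta$. □

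The lower bounds rest on the following properties of an arbitrary stabilizing controller.

**Lemma 3.7.** *Let a RLS with transfer function $\mathbf K$ stabilize (3.1)–(3.2) for an actuator in $\mathcal A_\varepsilon$. Put $\mathbf L=\mathbf K\mathbf W$, $\mathbf S=(1-\mathbf G\mathbf L)^{-1}$ and $\mathbf Q=\mathbf L\mathbf S$.*

*(a) The functions $\mathbf Q$ and $\mathbf S=1+\mathbf G\mathbf Q$ are bounded and analytic on $\overline{\mathbb C^+}$.*

*(b) If the controller also stabilizes the cascade for an actuator in $\mathcal A_\varepsilon$ with transfer function $\mathbf G+h$, then $h\mathbf Q\ne1$ everywhere on $\overline{\mathbb C^+}$.*

*(c) If $\lambda\in\sigma_+$, $0<\beta\le1$ and $\mathbf G(\lambda+\beta)=0$, then*
$$\int\log^+|\mathbf S|\,dP_\lambda\ge m_\lambda\log(1/\beta)-c.$$

*Proof.* Add an external input $e$ by setting $v=C_\Lambda z+e$. The closed loop is still a RLS with the same semigroup. Its transfer functions from $e$ to $u$, $v$ and $w$ are $\mathbf Q$, $\mathbf S$ and $(sI-E)^{-1}F\mathbf S$. So (a) follows from (R1). It also follows that $\mathbf S$ vanishes to order at least $m_\lambda$ at each $\lambda\in\sigma_+$.

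For (b), let $\mathbf Q_h$ be the function $\mathbf Q$ for the second actuator. The identity $(1-h\mathbf Q)(1+h\mathbf Q_h)=1$ holds for large $\operatorname{Re}s$, and hence on $\overline{\mathbb C^+}$.

For (c), note that $\mathbf S(\lambda+\beta)=1$. The function $\mathbf S(s)\big((s+\bar\lambda)/(s-\lambda)\big)^{m_\lambda}$ is bounded and analytic, and its modulus on the axis is $|\mathbf S|$. Hence
$$\int\log^+|\mathbf S|\,dP_{\lambda+\beta}\ge m_\lambda\log\Big(1+\frac{2\operatorname{Re}\lambda}\beta\Big).$$
Now use $P_{\lambda+\beta}\le(1+\beta/\operatorname{Re}\lambda)P_\lambda$ and the boundedness of $\beta\log(1/\beta)$. ∎

The actuators in our lower bounds are built from the functions
$$\mathbf R_\beta(s)=\frac{c_0}{s+2\alpha}\prod_{\lambda\in\sigma_u}\frac{s-\lambda-\beta}{s+2\alpha},\qquad0\le\beta\le1.$$
Here $c_0>0$ is chosen so that $|\mathbf R_\beta|\le1/2$ on $\Omega$ for all these $\beta$. The zeros of $\mathbf R_0$ are simple, so there is $c_1>0$ such that, for all small $\beta$,
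$$(1-|\zeta(\lambda)|)\,|\mathbf R_\beta(\lambda)|\ge\beta/c_1\qquad\forall\,\lambda\in\sigma_u.\tag{3.11}$$

**Theorem 3.8.** *Let Assumption 3.1 hold. Then*
$$N(\varepsilon)=\kappa\log(1/\varepsilon)+O(1)\qquad\text{as }\varepsilon\to0.$$
*The lower bound holds even if the design need succeed only for the actuators in $\mathcal A_\varepsilon$ of the form (2.1).*

*Proof.* By Theorem 3.5 it remains to prove the lower bound, and we may assume that $\sigma_+\ne\emptyset$. We realize all transfer functions below in the form (2.1).

Let $\beta=c_1\varepsilon$. By (3.11), the actuator $\mathbf R_\beta$ is in $\mathcal A_\varepsilon$. Run a successful design on it, and let $\ell_1,\dots,\ell_N$ be the measurements it selects. Let $\mathbf S$ and $\mathbf Q$ correspond to this actuator and the resulting controller. Lemmas 3.4 and 3.7(c) give
$$\int\log^+|\mathbf S|\,dP\ge\kappa\tau-c.\tag{3.12}$$

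By Lemma 2.2 there is a real Blaschke product $\Theta$ of degree at most $N$ such that every $\ell_j$ annihilates $h=\mathbf R_0\Theta$. We have $|h|\le1/2$ on $\Omega$, and $h=0$ on $\sigma_u$. So $\mathbf R_\beta+th$ is in $\mathcal A_\varepsilon$ for each $t\in[-1,1]$. By induction on $j$, the design selects the same measurements and receives the same values for all these actuators. Hence one controller stabilizes all of them.

By Lemma 3.7(b), the bounded function $f=h\mathbf Q$ takes no real value of modulus at least one on $\overline{\mathbb C^+}$. Thus $1-f^2$ has an analytic square root $q$ with positive real part. We have $|1+q|\ge1$ and $|f|^2=|1-q||1+q|\le|1+q|^2$. So $\log|1+q|$ is a harmonic majorant of $\log^+|f|$. At each $\lambda\in\sigma_+$ we have $f(\lambda)=0$ and $q(\lambda)=1$. Consequently
$$\int\log^+|f|\,dP_\lambda\le\log2.$$

Since $|h|\le1$, we have $|\mathbf S|\le1+|\mathbf Q|\le2\max\{1,|f|\}/|h|$ on the axis. The function $\log|\mathbf R_0|$ is $P$-integrable and does not depend on $\varepsilon$. Using (3.4) for each zero of $\Theta$, we get
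$$\int\log^+|\mathbf S|\,dP\le c+\int\log\frac1{|\Theta|}\,dP\le c+N.$$
Together with (3.12), this gives $N\ge\kappa\tau-c$. ∎

## 4 ODE plant with known PDE actuator and ODE controller

Let $r(\varepsilon)$ be the least integer $r$ such that, for each actuator in $\mathcal A_\varepsilon$, some controller with at most $r$ states stabilizes (3.1)–(3.2). The controller may now depend on the actuator in any way, so Theorem 3.8 does not bound $r(\varepsilon)$. Instead we exhibit an actuator for which no rational controller of low degree can produce the large sensitivity required by Lemma 3.7(c).

For a nonconstant rational function $\rho$, define
$$U_\rho=\log\frac{2\max\{1,|\rho|\}}{|1-\rho|}\ge0.$$
Let $\mathcal K_\rho\subset\mathbb C$ be the closed set on which $\rho\in(-\infty,0]\cup\{\infty\}$. Then $U_\rho\le\log2$ on $\mathcal K_\rho$. On a circle that misses $\mathcal K_\rho$, the function $\rho$ has a continuous logarithm. The argument principle therefore gives the following fact.

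**(K)** If the numbers of zeros and poles of $\rho$ inside a circle differ, then the circle meets $\mathcal K_\rho$.

**Lemma 4.1.** *Let $\rho$ have degree $d$. Let $\mu$ and $\nu$ be probability measures on $\mathbb C$, with $\nu$ concentrated on $\mathcal K_\rho$. Suppose that for every $a\in\mathbb C$ the function $\log|\cdot-a|$ is integrable for both measures, and that the two integrals differ by at most $D$. Then*
$$\int U_\rho\,d\mu\le\log2+2dD.$$

*Proof.* By Jensen's formula,
$$U_\rho=\log2+\frac1{2\pi}\int_0^{2\pi}\log|\rho_\varphi|\,d\varphi,\qquad\rho_\varphi=\frac{\rho-e^{i\varphi}}{\rho-1}.\tag{4.1}$$
Each $\log|\rho_\varphi|$ is a constant plus at most $2d$ terms $\pm\log|\cdot-a|$. So its integrals for $\mu$ and $\nu$ differ by at most $2dD$. We may average over $\varphi$ and interchange the integrals, because $\log|\rho_\varphi|\le U_\rho$ and $U_\rho$ is integrable. The claim follows from $\int U_\rho\,d\nu\le\log2$. ∎

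**Theorem 4.2.** *Let Assumption 3.1 hold and let $\tau=\log(1/\varepsilon)$. For all sufficiently small $\varepsilon$,*
$$\frac\kappa2\,\tau-c\sqrt{\tau\log\tau}\ \le\ r(\varepsilon)\ \le\ \kappa\tau+c.$$
*The lower bound holds for the single actuator (2.1) with transfer function*
$$\mathbf G=\mathbf R_{c_1\varepsilon}\sqrt{1+\zeta^J},\qquad J=\big\lceil\sqrt{\tau\log\tau}\,\big\rceil.\tag{4.2}$$

*Proof.* The upper bound is contained in Theorem 3.5. For the lower bound we may assume that $\sigma_+\ne\emptyset$.

The principal square root in (4.2) is real and analytic on $\Omega$, and its modulus lies between $1-|\zeta|$ and $\sqrt2$. By (3.11) the actuator is in $\mathcal A_\varepsilon$. Suppose that a controller with $r$ states stabilizes it. We may assume that $r\le\kappa\tau$. As before, Lemmas 3.4 and 3.7(c) give (3.12).

The function $\mathbf L$ is rational of degree at most $r+n$. It is not identically zero, since $\mathbf S$ has zeros. Regard
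$$\rho=(\mathbf L\mathbf G)^2=(\mathbf L\mathbf R_{c_1\varepsilon})^2(1+\zeta^J)$$
as a rational function of $\zeta$. Its degree $d$ satisfies
$$d\le2r+J+4n+2.\tag{4.3}$$
From $\mathbf S=(1+\mathbf L\mathbf G)/(1-\rho)$ we get
$$\log^+|\mathbf S(s)|\le U_\rho(\zeta(s)).\tag{4.4}$$

*Step 1: the mean of $U_\rho$ on the unit circle.* Let $\mu$ be normalized arc length on the unit circle. We claim that
$$\int U_\rho\,d\mu\le\log2+\frac{cd\log J}J.\tag{4.5}$$

Let $\xi_1,\dots,\xi_J$ be the roots of $\zeta^J=-1$. They are at least $4/J$ apart. The order of $\rho$ is odd at each $\xi_j$ and even at every other point of $\mathbb C$. By (K), each circle $|\zeta-\xi_j|=t$ with $0<t<1/J$ meets $\mathcal K_\rho$.

On each such circle select the point of $\mathcal K_\rho$ with the least polar angle in $[0,2\pi)$ about $\xi_j$. This selection is Borel in $t$. Let $\nu_j$ be the distribution of the selected point when $t$ is uniform on $(0,1/J)$. Let $\mu_j$ be the uniform probability measure on the arc of the unit circle of length $2\pi/J$ centred at $\xi_j$.

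Both $\mu_j$ and $\nu_j$ are supported within distance $\pi/J$ of $\xi_j$. Both give mass at most $2Jt$ to every disc of radius $t$. Fix $a\in\mathbb C$. If $J|a-\xi_j|\le2\pi$, these two properties bound the integral of $\big|\log(J|\zeta-a|)\big|$, for either measure, by an absolute constant. If $J|a-\xi_j|>2\pi$, then on both supports $\log|\zeta-a|$ differs from $\log|\xi_j-a|$ by at most $2\pi/(J|a-\xi_j|)$. In either case,
$$\left|\int\log|\zeta-a|\,d(\mu_j-\nu_j)\right|\le\frac c{1+J|a-\xi_j|}.$$

A disc of radius $t$ contains at most $Jt+1$ of the roots. So the $l$-th nearest root to $a$ is at distance at least $(l-1)/J$, and the sum of the right sides over $j$ is at most $c(1+\log J)$. Since $\mu=J^{-1}\sum\mu_j$, Lemma 4.1 with $\nu=J^{-1}\sum\nu_j$ gives (4.5).

*Step 2: passing to the imaginary axis.* Let $a_1,\dots,a_{d'}$, with $d'\le d$, be the solutions of $\rho(\zeta(a))=1$ in $\Omega$, counted with multiplicity. Apply the Poisson–Jensen formula in the disc to each $\rho_\varphi$ in (4.1). Discard the nonpositive terms coming from its zeros, and average over $\varphi$. This gives
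$$U_\rho(\zeta(s))\le\sum_{l=1}^{d'}g(s,a_l)+V(\zeta(s))\qquad\forall\,s\in\Omega,$$
where $V\ge0$ is the Poisson integral in the disc of the boundary values of $U_\rho$.

For $\lambda\in\sigma_+$, Harnack's inequality gives
$$\int V\circ\zeta\,dP_\lambda\le V(\zeta(\lambda))\le cV(0)=c\int U_\rho\,d\mu.$$
Combining these estimates with (3.12), (4.4), (3.4) and (4.5), we obtain
$$\kappa\tau\le d+c+\frac{cd\log J}J.$$
By (4.3) and $r\le\kappa\tau$ we have $d\le c\tau$. So both $J$ and the last term are at most $c\sqrt{\tau\log\tau}$. Using (4.3) once more gives $\kappa\tau\le2r+c\sqrt{\tau\log\tau}$. ∎

## 5 Illustrative examples

Example 5.1 treats a first-order plant and compares two choices of measurements. Example 5.2 sharpens the lower bound on the order for this plant when the actuators are fast. Example 5.3 describes the transition to a marginally stable plant.

**Example 5.1.** Let $\dot w=\lambda w+v$ and $y=w$, with $\lambda>0$. The logarithm in (3.3) is largest at $\omega=0$. Hence
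$$\kappa=1/\gamma,\qquad\gamma=\log(1+2\alpha/\lambda).$$
The design of Theorem 3.5 measures $\mathbf G(\lambda)$ and the Taylor coefficients of $\mathbf G$ at $0$.

The Sylvester equation suggests using the first $N$ Taylor coefficients at $\lambda$ instead. For these measurements we can take $\Theta=\big((s-\lambda)/(s+\lambda+2\alpha)\big)^N$ in the proof of Theorem 3.8. By (3.5), we have $\int\log(1/|\Theta|)\,dP_\lambda=N\log(1+\alpha/\lambda)$. So any successful design based on them needs
$$N\ge\frac{\tau}{\log(1+\alpha/\lambda)}-c.$$
For $\lambda=1$ and $\alpha=0.05$, each factor of ten in $\varepsilon$ asymptotically costs about $24$ optimal measurements, but at least $47$ coefficients at $\lambda$.

**Example 5.2.** For the same plant, suppose that $\lambda\le2\alpha$. We show that there is an absolute constant $C_0$ such that, for small $\varepsilon$,
$$r(\varepsilon)\ge\frac\tau{\gamma+C_0}-c.\tag{5.1}$$

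Let $M\ge4$ be an integer for which $\beta=c_1\varepsilon e^{M\gamma}$ is small. Since $\zeta(\lambda)=e^{-\gamma}$, the actuator $\mathbf G=\mathbf R_\beta\zeta^M$ is in $\mathcal A_\varepsilon$ by (3.11). Suppose that a controller with at most $M-4$ states stabilizes it. Then $\mathbf L\mathbf R_\beta$ has degree less than $M$. So $\rho=\mathbf L\mathbf G$, as a function of $s$, has degree at most $2M$, and it has more zeros than poles in each disc $|s|<t$ with $0<t<\lambda$.

By (K) we can select a point of $\mathcal K_\rho$ on each circle $|s|=t$, as in the proof of Theorem 4.2. Let $\nu$ be its distribution when $t$ is uniform on $(0,\lambda)$. This measure is supported in $|s|\le\lambda$, and it gives mass at most $2t/\lambda$ to every disc of radius $t$. Hence $\int\log|s-a|\,d\nu$ differs from $\log(\lambda+|a|)$ by at most an absolute constant. The same is true of
$$\int\log|s-a|\,dP_\lambda=\log\big|\lambda+|\operatorname{Re}a|-i\operatorname{Im}a\big|.$$
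So Lemma 4.1 applies with $\mu=P_\lambda$ and an absolute constant $D>0$.

Since $\mathbf S=1/(1-\rho)$, we have $\log^+|\mathbf S|\le U_\rho$. Lemma 3.7(c) now yields $\tau-M\gamma\le4DM+c_2$, where $c_2>0$ depends only on $\lambda$ and $\alpha$. This inequality fails for $M=\lfloor(\tau-c_2-1)/(\gamma+4D)\rfloor$, and for this choice $\beta\to0$ as $\varepsilon\to0$. Thus $r(\varepsilon)>M-4$, which proves (5.1) with $C_0=4D$.

As $\alpha/\lambda\to\infty$, the ratio of $1/(\gamma+C_0)$ to $\kappa$ tends to one. So the coefficient $\kappa$ in the upper bound of Theorem 4.2 cannot be multiplied by any universal constant smaller than one.

**Example 5.3.** Let
$$E=\begin{bmatrix}a&1\\-1&a\end{bmatrix},\qquad F=\begin{bmatrix}0\\1\end{bmatrix},\qquad G=\begin{bmatrix}1&0\end{bmatrix},\qquad H=0.$$
For $a=0$ this is the plant in [9, Example 5.1]. By Remark 3.6, the two measurements $\operatorname{Re}\mathbf G(i)$ and $\operatorname{Im}\mathbf G(i)$ then suffice for every $\varepsilon$.

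For $a>0$, adding the two constraints in (3.3) gives a lower bound on $\kappa$, which is attained by equal weights at a pair of frequencies $\pm\omega$. Hence
$$\frac1\kappa=\frac12\max_{\omega\in\mathbb R}\big[g(a+i,i\omega)+g(a-i,i\omega)\big]=\frac12\log\frac1a+O(1)\qquad\text{as }a\downarrow0.$$
So for every $a>0$, however small, both $N(\varepsilon)$ and $r(\varepsilon)$ are unbounded as $\varepsilon\to0$.

## 6 Conclusions and future work

For scalar actuators, the copy of the PDE in the output feedback controller of [9] can be replaced by a model with $\kappa\log(1/\varepsilon)+O(1)$ parameters. No deterministic design based on linear measurements can save more than a bounded number of them. Full knowledge of the actuator reduces the worst-case controller order, asymptotically, by a factor of at most two. In particular, a number of measurements or controller states independent of $\varepsilon$ suffices exactly when the plant has no eigenvalue in the open right half-plane.

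The leading constant of $r(\varepsilon)$ remains open within the interval $[\kappa/2,\kappa]$. Example 5.2 shows that the upper end is approached for fast actuators, and we do not know whether the lower end is approached for slow ones. Our bounds are worst-case bounds over $\mathcal A_\varepsilon$, and smaller classes, such as diffusion equations, may need less. Actuators with several channels, noisy measurements, and nonlinear or time-varying controllers are further directions for research.
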